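# Nearly Optimal Learning of Phases of Matter via Dissipative Evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onorati, Rouzé, Stilck França and Watson showed that local expectation values can be predicted to error $\epsilon$ at every point of a Lindbladian phase of matter from randomly sampled states of that phase. On a $D$-dimensional lattice of $n$ sites, their sample complexity is polylogarithmic in $n$ and grows with the precision as $\exp(O(\log^{D+1}(1/\epsilon)))$. In the same setting and with the same single-qubit measurements, we show that
$$N=\log(n/\delta)\,\exp\big(O(\log^{D}(1/\epsilon)\log\log(1/\epsilon))\big)$$
samples suffice for failure probability $\delta$. We prove a lower bound of the same form for every sampling distribution and every measurement. We then show that a learner who chooses its samples adaptively needs only $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)\log(n/\delta)$ of them, in every dimension, which is optimal up to the polylogarithmic factor. Neither the Lindbladian nor the reference state has to be known. The adaptive sample complexity remains polylogarithmic in $n$ without any compatibility condition between system sizes.

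## I. Introduction

Preparing a many-body state is often the most expensive part of studying it. When a model has many tunable couplings, one would like to prepare it at a few settings and infer its behaviour at all the others. This is plausible inside a single phase of matter, where local properties respond mildly to the couplings. The basic quantitative question is how many preparations are needed.

Huang et al. [HKT+22] gave the first rigorous answer, for gapped ground states. The dependence on system size was then made logarithmic by Lewis et al. [LHT+24] and by Onorati, Rouzé, Stilck França and Watson [ORSW23a], who also treated thermal states. Wanner et al. [WLB+24] removed that dependence for the average error of a known observable. These later bounds are all quasi-polynomial in $1/\epsilon$. Polynomial bounds are available when the number of parameters is constant [CGN23].

Our starting point is [ORSW23b], which treats phases defined through fast dissipative evolution, as proposed by Coser and Pérez-García [CPG19]. That setting includes mixed states and assumes no decay of correlations, and its guarantee holds at *every* point of the phase. The estimator of [ORSW23b] resolves each of $O(\log^D(1/\epsilon))$ nearby parameters to accuracy about $\epsilon$, which costs $\exp(O(\log^{D+1}(1/\epsilon)))$ samples. We know of no later improvement for this problem, and of no matching lower bound.

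In this work we determine the sample complexity, both for random samples and for samples chosen by the learner. With $\lambda=\log(1/\epsilon)$, and $M$ the number of terms in the observable, the bounds are as follows.

| Samples | Upper bound | Lower bound |
|---|---|---|
| Random [ORSW23b] | $\log\frac M\delta\,\log\frac n\delta\;e^{O(\lambda^{D+1})}$ | none given |
| Random (this work) | $\log\frac n\delta\;e^{O(\lambda^D\log\lambda)}$ | $\log\frac n\delta\;e^{\Omega(\lambda^D\log\lambda)}$ |
| Adaptively chosen (this work) | $\log\frac n\delta\;\epsilon^{-2}\operatorname{poly}(\lambda)$ | $\Omega(\log\frac n\delta\;\epsilon^{-2})$ |

Thus no sampling distribution gives a polynomial dependence on $1/\epsilon$, even for $D=1$. With adaptivity, an entire phase takes almost as few samples as the local observables of one state.

The proofs draw on ideas from other fields. For random samples we bound mixed differences in the parameters and apply Smolyak's sparse grids [Smo63, BG04] to classical shadows [HKP20]. For chosen samples we adapt value-targeted regression and reward-free exploration from reinforcement learning [AJS+20, ZZG21], with the determinant argument used for linear bandits [APS11, RV13]. The unknown reference state is handled by shadow tomography [Aar18, BO21, JHL26]. The lower bound comes from an explicit family of Lindbladians.

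Section II fixes the setting and Section III states the results. Section IV describes the procedures, Section V compares them with related work, and Section VI lists open questions. Full proofs are in the Supplementary Material.

## II. The Lindbladian Definition of a Phase

Following [CPG19], write $\rho_0\to\rho_1$ if a time-independent, geometrically local Lindbladian, possibly using local ancillas, brings $\rho_0$ within trace distance $\operatorname{poly}(n)e^{-\gamma t}$ of $\rho_1$ in time $t$. Two states share a phase if each can be driven to the other.

To this, [ORSW23b] add a *compatibility condition*. Let $\mathcal L_S$ agree with one Lindbladian inside a region $S$ and with another outside it, and let $\rho^S_\infty$ be its steady state. For nested regions $A\subset S\subset S'$, the condition asks that
$$\big\|\operatorname{tr}_{A^c}\big[e^{t\mathcal L_S}(\rho_\infty^{S'})-\rho_\infty^S\big]\big\|_1\le\operatorname{poly}(|S|)\,e^{-\gamma t}.$$

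### A. Parameterised Families

Let $\Lambda$ be a $D$-dimensional cubic lattice of $n$ sites, with open or periodic boundaries. Each site carries a fixed number of qubits, including any ancillas. We write $B_j(r)$ for the $\ell_\infty$ ball of radius $r$ about $j$.

**Definition II.1 (Parameterised Family).** Let $X=[-1,1]^\ell\times[Q]$. A family consists of a reference state $\rho^*$ and generators
$$\mathcal L(x)=\sum_{j\in\Lambda}\mathcal L_j(x_j),\qquad x\in X^\Lambda .$$
Each $\mathcal L_j(x_j)$ is a Lindbladian supported on $B_j(r_0)$. It has diamond norm at most $J$ and is $J$-Lipschitz in the continuous part of $x_j$, from the $\ell_\infty$ norm to the diamond norm. The family is *affine* if, for each label in $[Q]$, this dependence is affine. We set
$$\rho(x,t)=e^{t\mathcal L(x)}(\rho^*),\qquad f_O(x,t)=\operatorname{tr}[O\rho(x,t)].$$

Affine dependence is the standing assumption in the proofs of [ORSW23b]. That paper also allows a constant number of initial ancilla states. We absorb the ancilla state into $\rho^*$, since each choice can be learned separately.

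A *local observable* is a sum $O=\sum_iO_i$ in which each $O_i$ is supported in a ball of radius $k_0$. We use only one consequence of being in a phase.

**Condition II.2 (Mixing from the Reference State).** There are $F\ge1$ and $\gamma>0$, and for each $x$ a steady state $\rho(x,\infty)$ of $\mathcal L(x)$, such that
$$|f_O(x,t)-f_O(x,\infty)|\le Fe^{-\gamma t}\|O\|$$
for all $t\geq 0$ and all $O$ supported in a ball of radius $k_0$.

The hypotheses of the main theorem of [ORSW23b] give $F=O(1)$; see Corollary B.4 there. Without compatibility, the definition of a phase gives $F=\operatorname{poly}(n)$. From now on $\epsilon,\delta\in(0,1/10)$ and
$$\lambda=\log(F/\epsilon).$$
Constants may depend on $D,\ell,Q,r_0,k_0,J,\gamma$ and the number of qubits per site. The learner knows these quantities and $F$. It knows neither $\rho^*$ nor the maps $x_j\mapsto\mathcal L_j(x_j)$.

## III. Main Results

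**Problem III.1 (Learning a Phase).** Given $N$ labelled samples, each a single copy of some $\rho(x,t)$, produce estimates such that, with probability at least $1-\delta$,
$$|\hat f_O(x,t)-f_O(x,t)|\le\epsilon\sum_i\|O_i\|$$
simultaneously for all $x\in X^\Lambda$, all $t\in[0,\infty]$ and all local observables $O$.

Our first result uses the same data as [ORSW23b, Theorems III.2 and B.13].

**Theorem III.2 (Learning from Random Samples).** *Assume Condition II.2. Draw the labels independently and uniformly from $X^\Lambda\times[0,T]$, for a suitable $T=\Theta(\lambda)$, and measure every qubit in a random Pauli basis. Then*
$$N=\log(n/\delta)\,e^{O(\lambda^D\log\lambda)}$$
*samples suffice to solve Problem III.1. A prediction takes $N\operatorname{poly}(\lambda)$ arithmetic operations per term $O_i$.*

The corresponding exponent in [ORSW23b] is $\lambda^D\log(\lambda/\epsilon)$. (The power $D$ appears in their Propositions B.8 and B.12, though it is omitted from the last display of Theorem B.13.)

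Call a learner *non-adaptive* if its labels are fixed before it makes any measurement. The labels may follow any joint distribution on $X^\Lambda\times[0,\infty]$, and the learner may measure all the samples jointly.

**Theorem III.3 (Matching Lower Bound).** *For every $D\ge1$ there are constants $J,\gamma,F$ such that the following holds for all sufficiently small $\epsilon$ and all $n\ge\log^{3D}(1/\epsilon)$. A non-adaptive learner that solves Problem III.1 for all affine families with these constants, $\ell=Q=r_0=1$ and four qubits per site needs*
$$N\ge\log(n/\delta)\,e^{\Omega(\lambda^D\log\lambda)} .$$
*This remains true if only $t=\infty$ is to be predicted, $\rho^*$ is a known product state, each $\mathcal L(x)$ has a unique steady state in the phase of $\rho^*$, and the compatibility condition holds.*

### A. Learning from Chosen Samples

An *adaptive* learner selects labels using its earlier outcomes. It still receives only states $\rho(x,t)$ of the family. In particular, it cannot run the dynamics on inputs of its own.

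**Theorem III.4 (Learning from Chosen Samples).** *For affine families satisfying Condition II.2, an adaptive learner solves Problem III.1 with*
$$N=\epsilon^{-2}\operatorname{poly}(\lambda)\log(n/\delta)$$
*samples, requested in $O(\lambda^{D+1})$ rounds. Every learner needs $\Omega(\epsilon^{-2}\log(n/\delta))$ samples in the worst case.*

This learner measures regions of diameter $O(\lambda)$, including their ancillas. It measures copies of $\rho^*=\rho(x,0)$ collectively and all other samples one at a time. We do not claim that it is computationally efficient.

### B. Learning from Steady States

In some experiments only steady states can be prepared, and only their properties are wanted.

**Corollary III.5 (Steady State Phases).** *Restrict both the samples and the predictions to $t=\infty$.*

1. *Theorems III.2 and III.3 continue to hold.*
2. *Suppose the family is affine and Condition II.2 holds with every initial state in place of $\rho^*$, with the same limit. Then the upper bound of Theorem III.4 holds using only single-copy measurements.*

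### C. Learning Without the Compatibility Condition

For $F=\operatorname{poly}(n)$, the bound of [ORSW23b, Theorem III.4] is quasi-polynomial in $n$. Substituting this $F$ into Theorem III.4 gives the following.

**Corollary III.6.** *Let an affine family satisfy $\|\rho(x,t)-\rho(x,\infty)\|_1\le\operatorname{poly}(n)e^{-\gamma t}$ for all $x$ and $t$. Then it can be learned from $\epsilon^{-2}\operatorname{polylog}(n/\epsilon)\log(1/\delta)$ chosen samples.*

## IV. The Learning Procedures and Proof Outline

### A. The Learning Procedures

It suffices to learn each local Pauli string $P$.

With random samples, the prediction for $P$ is a weighted average of single-shot shadow estimates. The weights are explicit and signed. They combine histograms at many resolutions, subject to a bound on the *total* number of binary digits used to describe the parameters near $P$.

With chosen samples, the learner keeps a set of candidates for the terms of the Lindbladian near $P$. It looks for a parameter vector at which two candidates predict different values, and requests states with that vector. The measurements give linear constraints that remove at least one of the two. It stops when the surviving candidates agree everywhere.

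### B. Proof Outline

**Few digits matter jointly.** As in [ORSW23b], mixing and a Lieb–Robinson bound leave $m=O(\lambda^D)$ relevant sites. We show that a mixed difference in several parameters is bounded by the *product* of the individual changes, with a factor $t$ for each. Hence $O(m\log\lambda)$ digits suffice in total, whereas a full grid uses about $m\lambda$.

**Prediction errors are linear in the generator.** By Duhamel's formula, a candidate's error is approximately the inner product of its coefficient error with a vector that can be measured on states of the family. Each disagreement yields a vector poorly covered by the earlier ones. There are only $O(\lambda^D)$ coefficients, so this can happen only $O(\lambda^{D+1})$ times.

**A phase can conceal a narrow resonance.** For the lower bound, a block of side $b=\Theta(\lambda)$ is activated at a rate exponentially small in $b$. It then tests whether each of its $b^D$ parameters lies within about $b^{-1/4}$ of a hidden value. If all tests pass, it displays a hidden bit. Activation is rare enough to preserve rapid mixing, but frequent enough to change an expectation value by more than $2\epsilon$. A sample taken without knowledge of the hidden values shows the bit with probability $b^{-\Omega(b^D)}$.

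## V. Relation to Other Learning Results

### A. Learning the Generator

Local Lindbladians can be learned efficiently when the experimenter may evolve input states of their choice [SMD+24, ACG+26, LTW26]. They can also be reconstructed from steady states when the resulting linear system is well conditioned [BGP+20].

Neither is assumed here. The states of a phase need not determine the generator at all. For example, the maximally mixed state is fixed by every unital evolution. Theorem III.4 therefore bounds prediction error without recovering coefficients. Our linear constraints are related to those of [BGP+20], and our interpolation in time follows the approach of [SMD+24].

### B. Hamiltonian Phases

The guarantees of [HKT+22, LHT+24, WLB+24] concern the average error over a distribution of parameters. Theorem III.3 concerns the worst-case error, and places no restriction on average-case learning.

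Our theorems assume finite range and bounded site dimension, as do the formal statements in [ORSW23b]. We make no claim for embeddings of gapped phases in which these quantities grow with $n$.

## VI. Conclusions and Discussion

For random samples, we have determined the cost of learning a Lindbladian phase up to the constant in the exponent. For chosen samples, we have determined it up to logarithmic factors in $1/\epsilon$. The quasi-polynomial cost in the first case comes from having to encounter rare parameter values by chance. An adaptive learner can locate those values from its data.

### A. Future Work and Open Questions

**Mixing from every state.** Our hard families mix rapidly from the reference state and from every state of the family. We do not assert this for arbitrary initial states. Whether that stronger assumption allows polynomially many random samples is left open.

**Computational cost.** The adaptive learner searches for disagreements among candidates. It would be useful to identify physical families for which this search is efficient.

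# Supplementary Material

## Appendix A: Notation and Toolbox

The constant $C$ may change from line to line. We may assume $\gamma\le1$. The Heisenberg evolution $e^{t\mathcal L^*}$ contracts the operator norm, and $\mathcal L_j^*$ annihilates any operator whose support is disjoint from $B_j(r_0)$.

Let $\mathcal P$ be the set of Pauli strings supported in a ball of radius $k_0$, so that $|\mathcal P|=O(n)$. Each $O_i$ is a combination of $O(1)$ such strings with coefficients at most $\|O_i\|$ in modulus. For the upper bounds it is therefore enough to reach error $C\epsilon$ for all $P\in\mathcal P$, and then rescale $\epsilon$.

**Lemma A.1 (Truncating the Evolution, [CLMP15, Lemma 5.5]).** *There are constants $C,v,\mu>0$ with the following property. Let $\mathcal L=\sum_j\mathcal L_j$, where $\mathcal L_j$ is a Lindbladian on $B_j(r_0)$ of diamond norm at most $J$. Let $P\in\mathcal P$ be supported in $B_u(k_0)$, and let $\mathcal L'=\sum_{j\in B_u(r)}\mathcal L_j$. Then*
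$$\|e^{t\mathcal L^*}(P)-e^{t\mathcal L'^*}(P)\|\le Ce^{vt-\mu r}.$$

Given such a $P$ and a horizon $T\ge1$, define
$$r=\lceil(v+\gamma)T/\mu\rceil+2r_0+k_0,\qquad I=B_u(r),\qquad R=B_u(r+r_0).\tag{A.1}$$
Then $m:=|I|=O(T^D)$. For $t\le T$, keeping only the terms with $j\in I$, or only those with $j\in B_u(r-2r_0)$, changes the evolved operator by at most $Ce^{-\gamma T}$.

**Lemma A.2 (Regularity in Time).** *There is a constant $C_0$ such that $|\partial_t^kf_P(x,t)|\le C_0^k\,k!$ for all $k$, all $x$ and all finite $t$.*

*Proof.* The derivative equals $\operatorname{tr}[(\mathcal L(x)^*)^k(P)\rho(x,t)]$. Expand the power into local terms. After $i$ terms have acted, the operator is supported on $O(i+1)$ sites, so only $O(i+1)$ choices of the next term contribute. Each has norm at most $J$. ∎

**Lemma A.3 (Shadow Tomography, [JHL26, Theorem 1.2]).** *Given $M\ge2$ known observables of norm at most one, in any finite dimension, there is a measurement on $O(\zeta^{-2}\log M\log(M/\delta))$ copies of an unknown state that estimates all their expectation values to error $\zeta$, with probability at least $1-\delta$.*

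This lemma is used only for the reference state in Theorem III.4. Using [BO21, Theorem 1.4] in its place gives that theorem with $N=\epsilon^{-4}\operatorname{poly}(\lambda)\log^2(n/\delta)$.

## Appendix B: Learning from Random Samples

### 1. Mixed Differences

**Lemma B.1.** *Let $S\subseteq\Lambda$. Fix $x_j$ for $j\notin S$, and two values $x_j^0,x_j^1$ for each $j\in S$. For $\sigma\in\{0,1\}^S$ let $x^\sigma$ be the corresponding parameter vector. Then, for finite $t$,*
$$\Big|\sum_\sigma(-1)^{|\sigma|}f_P(x^\sigma,t)\Big|\le\prod_{j\in S}t\,\|\mathcal L_j(x_j^1)-\mathcal L_j(x_j^0)\|_\diamond .$$

*Proof.* Put $E_j=\mathcal L_j(x_j^1)-\mathcal L_j(x_j^0)$ and $\mathcal K_z=\mathcal L(x^{0\cdots0})+\sum_{j\in S}z_jE_j$. For $z\in[0,1]^S$ this is a Lindbladian, by convexity. With $k=|S|$, the Dyson expansion gives
$$\Big(\prod_{j\in S}\partial_{z_j}\Big)e^{t\mathcal K_z}=\sum_{(j_1,\dots,j_k)}\int_{0\le s_1\le\dots\le s_k\le t}e^{(t-s_k)\mathcal K_z}E_{j_k}\cdots e^{(s_2-s_1)\mathcal K_z}E_{j_1}e^{s_1\mathcal K_z}\,ds,$$
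where the sum runs over the $k!$ orderings of $S$. Every exponential is a channel and the simplex has volume $t^k/k!$. The diamond norm is therefore at most $t^k\prod_j\|E_j\|_\diamond$. Integrating over $z\in[0,1]^S$ gives the alternating sum, up to sign. ∎

### 2. The Sparse Grid

Fix $P$, take $T=\lambda/\gamma$, and define $I$ by (A.1). Let $K=\lceil C_1\lambda^D\log\lambda\rceil$, where $C_1$ is a large constant.

We use nested partitions of $X$. At level $0$ the only cell is $X$. At level $\nu\ge1$, a cell is a dyadic cube of side $2^{1-\nu}$ together with one discrete label, so there are $Q2^{\ell\nu}$ cells. Let $\kappa_\nu(x_j,\cdot)$ be the density of the uniform distribution on the level-$\nu$ cell of $x_j$, relative to the uniform distribution on $X$. Put $\kappa_{-1}=0$. For $\nu\in\mathbb N_0^I$, write $|\nu|=\sum_j\nu_j$ and define
$$W_\nu(x,y)=\prod_{j\in I}(\kappa_{\nu_j}-\kappa_{\nu_j-1})(x_j,y_j),\qquad W=\sum_{|\nu|\le K}W_\nu .$$

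**Lemma B.2.** *We have $|W|\le e^{CK}$. Moreover, for $y$ uniform on $X^\Lambda$, every $x$ and every $t\in[0,\infty]$,*
$$\big|\mathbb E_y[W(x,y)f_P(y,t)]-f_P(x,t)\big|\le C\epsilon .$$

*Proof.* We have $|W_\nu|\le(Q2^\ell)^{|\nu|}$. The sum defining $W$ has $\binom{K+m}{m}\le2^{K+m}$ terms, and $m=O(K)$. This proves the first claim.

Let $\bar f(x,t)$ be the average of $f_P(x,t)$ over the parameters outside $I$. For $t\le T$, Lemma A.1 gives $|\bar f-f_P|\le Ce^{-\gamma T}\le C\epsilon$. For $t\ge T$, Condition II.2 gives
$$|f_P(x,t)-f_P(x,T)|\le2\epsilon .\tag{B.1}$$
Hence $|\bar f-f_P|\le C\epsilon$ for all $t\in[0,\infty]$.

Set $\Delta_\nu(x,t)=\mathbb E_y[W_\nu(x,y)f_P(y,t)]$. The sum of $\Delta_\nu$ over $\nu\in\{0,\dots,k\}^I$ telescopes to the average of $\bar f$ over the product of the level-$k$ cells containing $x$. As $k\to\infty$ this tends to $\bar f(x,t)$, by continuity. Continuity also holds at $t=\infty$, because the limit in Condition II.2 is uniform. It remains to bound $\sum_{|\nu|>K}|\Delta_\nu|$.

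The quantity $\Delta_\nu(x,t)$ is an average of alternating sums as in Lemma B.1, with $S=\{j:\nu_j\ge1\}$. In each of them, both values of coordinate $j$ lie in the level-$(\nu_j-1)$ cell of $x_j$. The two local generators therefore differ by at most $4J2^{-\nu_j}$. For $\nu_j=1$ this follows from the norm bound, and for $\nu_j\ge2$ from the Lipschitz bound. Thus
$$|\Delta_\nu(x,t)|\le(1+4Jt)^m\,2^{-|\nu|}.\tag{B.2}$$

Let $k=|\nu|>K\ge\log F$ and $t_k=2k/\gamma$. For $t\ge t_k$ we have $|f_P(y,t)-f_P(y,t_k)|\le2Fe^{-2k}\le2e^{-k}$. Also $\mathbb E_y|W_\nu|\le2^m$. Applying (B.2) at time $\min(t,t_k)$ therefore gives
$$|\Delta_\nu(x,t)|\le(Ck)^m2^{-k}\qquad\text{for all }t\in[0,\infty].$$

At most $(k+1)^m$ multi-indices have $|\nu|=k$. Since $m\le C\lambda^D$, a large enough $C_1$ ensures that $(Ck)^m(k+1)^m\le2^{k/2}$ for all $k\ge K$. The tail is then at most $\sum_{k>K}2^{-k/2}\le\epsilon$. ∎

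### 3. The Estimator

*Proof of Theorem III.2.* Let sample $i$ have label $(y_i,\tau_i)$. If its measurement bases match $P$ on all $w$ qubits in the support of $P$, let $Y_i$ be $3^w$ times the product of those outcomes. Otherwise let $Y_i=0$. Then $|Y_i|\le C$ and $\mathbb E[Y_i\mid y_i,\tau_i]=f_P(y_i,\tau_i)$.

Divide $[0,T]$ into $H=\lceil T/\epsilon\rceil$ equal bins, and let $\operatorname{bin}(t)$ be the one containing $\min(t,T)$. Define
$$\hat f_P(x,t)=\frac HN\sum_{i=1}^N\mathbf 1[\tau_i\in\operatorname{bin}(t)]\;W(x,y_i)\,Y_i .\tag{B.3}$$
By Lemma B.2, its mean is within $C\epsilon$ of the average of $f_P(x,\cdot)$ over the bin. By Lemma A.2 and (B.1), that average is within $C\epsilon$ of $f_P(x,t)$.

Since $1/\epsilon\le e^K$, each summand, including the factor $H$, is bounded by $e^{CK}$. The estimator depends on $(x,t)$ only through the bin and the level-$K$ cells of the $m$ coordinates in $I$. Over all $P\in\mathcal P$ there are thus at most $ne^{CKm}$ distinct empirical means. By Hoeffding's inequality and a union bound, all are within $\epsilon$ of their expectations with probability $1-\delta$, provided
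$$N\ge e^{CK}\epsilon^{-2}\big(Km+\log(n/\delta)\big).$$
The right-hand side is $e^{O(K)}\log(n/\delta)$.

Finally, $W(x,y)$ is the sum of the coefficients of $1,z,\dots,z^K$ in $\prod_{j\in I}\sum_{\nu=0}^Kz^\nu(\kappa_\nu-\kappa_{\nu-1})(x_j,y_j)$. It can be computed in $O(mK^2)$ operations. ∎

For steady-state samples, set $H=1$ and omit the indicator in (B.3). Lemma B.2 covers $t=\infty$, so the same proof gives the upper bound in Corollary III.5(1).

## Appendix C: Learning from Chosen Samples

### 1. Linearising the Prediction Error

For each $j$, fix a basis of the real space of Hermiticity-preserving, trace-annihilating maps on $B_j(r_0)$, normalised in diamond norm. Multiply each basis element by the indicator of a discrete label, and by either $1$ or one continuous coordinate of $x_j$. This gives $O(1)$ known maps $G_\alpha(x)$ per site, with $\|G_\alpha(x)\|_\diamond\le1$. An affine family can be written as
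$$\mathcal L(x)=\sum_\alpha\theta^*_\alpha G_\alpha(x),\qquad|\theta_\alpha^*|\le A,$$
where the coefficients are unknown and $A\ge1$ is a known constant.

Fix $P$ and a horizon $T$, to be chosen below, and define $I,R$ by (A.1). We keep only the indices $\alpha$ belonging to sites of $I$. After padding with zero maps, their number is the same $p=O(T^D)$ for all $P$.

Let $\Theta$ be the set of $\theta\in[-A,A]^p$ for which, at every $x$, each local term of $\mathcal L_\theta(x)=\sum_\alpha\theta_\alpha G_\alpha(x)$ is a Lindbladian of norm at most $J$. It contains the true vector $\theta^*$. For a fixed $t\le T$, put
$$P_\theta(x,s)=e^{s\mathcal L_\theta(x)^*}(P),\qquad g_\theta(x)=\operatorname{tr}[P_\theta(x,t)\rho^*].$$
The operator $P_\theta(x,s)$ is Hermitian, has norm at most one, is supported on $R$, and depends on $x$ only through $x_I$.

**Lemma C.1.** *For $\theta\in\Theta$ and $x\in X^\Lambda$, define $\phi(\theta,x)\in\mathbb R^p$ by*
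$$\phi_\alpha(\theta,x)=\int_0^t\operatorname{tr}\big[G_\alpha(x)^*\big(P_\theta(x,t-s)\big)\,\rho(x,s)\big]\,ds .$$
*Then, whatever the initial state $\rho^*$,*
$$\big|f_P(x,t)-g_\theta(x)-\langle\theta^*-\theta,\phi(\theta,x)\rangle\big|\le CT^{D+1}e^{-\gamma T}.$$

*Proof.* The function $h(s)=\operatorname{tr}[P_\theta(x,t-s)\rho(x,s)]$ satisfies $h(0)=g_\theta(x)$ and $h(t)=f_P(x,t)$. Its derivative is
$$h'(s)=\operatorname{tr}\big[(\mathcal L(x)^*-\mathcal L_\theta(x)^*)\big(P_\theta(x,t-s)\big)\,\rho(x,s)\big].$$
The terms with $j\in I$ integrate to the inner product.

A term with $j\notin I$ vanishes unless $B_j(r_0)$ meets $R$, which leaves $O(T^D)$ terms. By Lemma A.1 applied to $\mathcal L_\theta(x)$, the operator $P_\theta(x,t-s)$ is within $Ce^{-\gamma T}$ of one supported on $B_u(r-r_0)$. Every $\mathcal L_j^*$ with $j\notin I$ annihilates the latter. So each remaining term is at most $Ce^{-\gamma T}$, and integrating over $s$ proves the claim. ∎

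We now choose
$$K'=\lceil C_2\,p\log(pT/\epsilon)\rceil,\qquad\zeta=\frac{\epsilon}{16\sqrt{K'}},\qquad T=C_3\lambda .$$
First take $C_2$ large enough that, for all $p,T\geq 1$,
$$2^{K'}>\big(1+16A^2K'pT^2/\epsilon^2\big)^p.\tag{C.1}$$
For $T\ge\lambda$ we have $\zeta\ge\epsilon/\operatorname{poly}(T)$. We can therefore take $C_3\ge1/\gamma$ large enough that
$$(F+CT^{D+1})e^{-\gamma T}\le\zeta ,\tag{C.2}$$
where $C$ is the larger of the constants in Lemmas A.1 and C.1.

### 2. Learning at a Fixed Time

**Proposition C.2.** *Fix $t\le\lambda/\gamma$. With probability at least $1-\delta$, one can learn $f_P(x,t)$ to error $5\epsilon$ for all $x$ and all $P\in\mathcal P$, using $\epsilon^{-2}\operatorname{poly}(\lambda)\log(n/\delta)$ samples in $O(\lambda^{D+1})$ rounds.*

*Proof.* We first treat a single $P$, with failure probability $\delta/|\mathcal P|$.

*Step 1: the reference state.* By Duhamel's formula, for fixed discrete labels the map $(\theta,x_I)\mapsto P_\theta(x,t)$ is $CpT$-Lipschitz in the $\ell_\infty$ norm. These operators therefore have a $\zeta/2$-net of cardinality $\exp(O(p\log(pT/\zeta)))$. Apply Lemma A.3, with error $\zeta/2$, to this net and the marginal of $\rho^*$ on $R$. Using $\zeta^{-2}\operatorname{poly}(\lambda)\log(n/\delta)$ copies, we obtain estimates depending only on $(\theta,x_I)$ such that
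$$|\hat g_\theta(x)-g_\theta(x)|\le\zeta\qquad\text{for all }\theta\in\Theta\text{ and all }x.\tag{C.3}$$

*Step 2: the experiments.* Start with $V=\Theta$ and repeat the following, at most $K'$ times.

1. Find $\theta^1,\theta^2\in V$ and $x_I$ with $|\hat g_{\theta^1}(x)-\hat g_{\theta^2}(x)|>4\epsilon$. If there are none, stop and output $\hat g_\theta$ for any $\theta\in V$.
2. Extend $x_I$ arbitrarily to $x\in X^\Lambda$. Obtain an estimate $\hat f$ of $f_P(x,t)$ with error $\zeta$. For $i=1,2$, obtain an estimate $\hat\phi^i$ of $\phi(\theta^i,x)$ with error $\zeta/(2Ap)$ in each coordinate.
3. Keep in $V$ only those $\theta$ that satisfy
$$\big|\hat f-\hat g_{\theta^i}(x)-\langle\theta-\theta^i,\hat\phi^i\rangle\big|\le4\zeta\qquad(i=1,2).\tag{C.4}$$

To obtain $\hat f$, measure $P$ on copies of $\rho(x,t)$. To estimate $\phi_\alpha(\theta^i,x)$, draw $s$ uniformly from $[0,t]$, measure $G_\alpha(x)^*(P_{\theta^i}(x,t-s))$ on $\rho(x,s)$, and multiply the outcome by $t$. This observable is supported on $R$ and has norm at most one, so the estimate is unbiased and bounded by $T$.

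By Hoeffding's inequality, applied conditionally on earlier rounds, $O(p^2T^2\zeta^{-2}\log(npK'/\delta))$ repetitions suffice for each of the at most $(2p+1)K'$ quantities. Assume from now on that all estimates have their stated accuracy.

*Step 3: correctness on stopping.* The vector $\theta^*$ always satisfies (C.4). Indeed, Lemma C.1, (C.3), the error in $\hat f$ and the error in $\hat\phi^i$ each contribute at most $\zeta$. If the procedure stops, its output is thus within $4\epsilon$ of $\hat g_{\theta^*}$ at every $x$. By (C.3) and Lemma C.1 with $\theta=\theta^*$, we have $|\hat g_{\theta^*}(x)-f_P(x,t)|\le2\zeta\le\epsilon$.

*Step 4: the procedure stops.* Let $a=\epsilon^2/(8A^2p)$. Let $\Sigma_k$ be $a\mathbb 1$ plus the sum of $\hat\phi\hat\phi^{\mathsf T}$ over the $2k$ vectors measured in the first $k$ rounds.

In round $k\le K'$, at least one index $i$ has $|\hat f-\hat g_{\theta^i}(x)|>2\epsilon$. Put $w=\theta^*-\theta^i$. Since $\theta^*$ satisfies (C.4),
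$$|\langle w,\hat\phi^i\rangle|>2\epsilon-4\zeta\ge\epsilon .$$
Both $\theta^*$ and $\theta^i$ passed all earlier tests, so $|\langle w,\hat\phi\rangle|\le8\zeta$ for every earlier vector $\hat\phi$. Hence
$$w^{\mathsf T}\Sigma_{k-1}w\le4A^2pa+2K'(8\zeta)^2=\epsilon^2 .$$
The Cauchy–Schwarz inequality now gives $(\hat\phi^i)^{\mathsf T}\Sigma_{k-1}^{-1}\hat\phi^i\ge1$. It follows that
$$\det\Sigma_k\ge\big(1+(\hat\phi^i)^{\mathsf T}\Sigma_{k-1}^{-1}\hat\phi^i\big)\det\Sigma_{k-1}\ge2\det\Sigma_{k-1}.$$

Every measured vector has $\|\hat\phi\|_2^2\le pT^2$. If $K'$ rounds were completed, the arithmetic–geometric mean inequality would give
$$2^{K'}\le a^{-p}\det\Sigma_{K'}\le\Big(\frac{\operatorname{tr}\Sigma_{K'}}{ap}\Big)^p\le\Big(1+\frac{2K'T^2}{a}\Big)^p,$$
contradicting (C.1). So the procedure stops within $K'=O(\lambda^{D+1})$ rounds.

*Step 5: all strings at once.* The region $R$ of one string meets the regions of $O(T^D)$ others. A greedy colouring splits $\mathcal P$ into $O(T^D)$ classes, each with pairwise disjoint regions.

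Within a class, merge the requested vectors $x_I$ into a single $x$, use common random times $s$, and perform all measurements on the same samples. This is allowed because Lemma C.1 holds for every extension of $x_I$, and a measurement on one region does not affect the outcome distribution on a disjoint one. Step 1 is shared in the same way. The classes use separate samples but run in the same rounds. A union bound over $\mathcal P$ completes the proof. ∎

### 3. Learning at All Times

*Proof of the upper bound in Theorem III.4.* Split $[0,\lambda/\gamma]$ into $O(\lambda)$ intervals of length at most $1/C_0$. On each, take $k=\lceil\log(1/\epsilon)\rceil+1$ Chebyshev nodes.

On an interval of length $h$, interpolation at these nodes has error at most $2(h/4)^k\sup|\partial_t^kf_P|/k!$. By Lemma A.2 this is at most $2\cdot4^{-k}\le\epsilon$. Errors at the nodes are amplified by at most the Lebesgue constant, which is at most $1+\frac2\pi\log k\le k$.

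Apply Proposition C.2 at all $O(\lambda^2)$ nodes in parallel, with $\epsilon/k$ in place of $\epsilon$ and with $\delta$ divided among the nodes. The interpolants have error at most $6\epsilon$ on $[0,\lambda/\gamma]$. For later times, use the prediction at $\lambda/\gamma$, which adds at most $2\epsilon$ by (B.1). ∎

### 4. Restricting to Steady States

*Proof of Corollary III.5(2).* Mixing from every initial state means that
$$\|e^{T\mathcal L(x)^*}(P)-f_P(x,\infty)\mathbb 1\|\le Fe^{-\gamma T}.$$
Define $\hat g_\theta(x)$ to be the midpoint of the smallest and largest eigenvalues of $P_\theta(x,T)$. Let $\Theta'$ consist of those $\theta\in\Theta$ for which $\|P_\theta(x,T)-\hat g_\theta(x)\mathbb 1\|\le\zeta$ at every $x$. Neither definition uses any data. By Lemma A.1 and (C.2), $\theta^*\in\Theta'$.

For each $x$, apply Lemma C.1 with $t=T$ and initial state $\rho(x,\infty)$. Every state appearing in that lemma is then $\rho(x,\infty)$. Moreover, $g_\theta(x)=\operatorname{tr}[P_\theta(x,T)\rho(x,\infty)]$ satisfies (C.3) for all $\theta\in\Theta'$. Steps 2–5 of Proposition C.2 now apply unchanged, starting from $V=\Theta'$. Step 1, the only collective measurement, is not needed. ∎

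## Appendix D: Lower Bounds

### 1. The Hard Family

Let $b$ be a sufficiently large integer, and set
$$T_0=(4D+4)b,\qquad p_0=e^{-2b}/T_0,\qquad\eta=b^{-1/2}.$$
Pack the lattice with disjoint blocks of side $b$, which will not interact. Sites outside the blocks are reset to zero at rate one. The reference state is the all-zero state, and $\Omega$ denotes its restriction to a block.

Identify a block with $\{0,\dots,b-1\}^D$, and call the origin $o$ its root. The parent of $j\ne o$ is obtained by lowering the first non-zero coordinate of $j$ by one. This defines a tree of depth at most $D(b-1)$.

Each site holds an activity bit $a_j$, a four-level register $c_j$ and a flag bit $s_j$. Each block has a hidden point $z\in[-1,1]^{b^D}$ and a hidden bit $\beta$. The register $c_j$ evolves under the Hamiltonian
$$d_j\big(|1\rangle\langle2|+|2\rangle\langle1|\big),\qquad d_j=(x_j-z_j)/2 .$$

In addition there are the following operations. Each is a channel $\Phi$ that measures the registers it involves in the computational basis and then writes the stated values. At rate $w$ it contributes the Lindbladian $w(\Phi-\mathrm{id})$.

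- **On**, at rate $p_0$: set $a_o=1$.
- **Off**, at rate $1$: set $a_o=0$.
- **Reload at $j$**, at rate $\eta$: set $c_j=a_j$.
- **Update at $j$**, at rate $1$, in three steps:
  1. If $j\ne o$, copy the parent's activity bit to $a_j$.
  2. Keep $c_j=1$ if $c_j=a_j=1$, and set $c_j=0$ otherwise.
  3. Set $s_j=1$ if $c_j=1$ and all children of $j$ have flag $1$, and set $s_j=0$ otherwise. At the root, multiply this value by $\beta$.

This is an affine family with $r_0=1$ and $J=10$.

By the Dyson expansion, the evolution is an average over independent Poisson clocks with the listed rates. Each ring applies the corresponding channel, and the evolution between rings is unitary.

We will use one tail bound. A sum of at most $D(b-1)+2$ independent rate-one exponential variables exceeds $T_0$ with probability at most $2^{D(b-1)+2}e^{-T_0/2}$. Hence, for any collection of at most $b^D$ such sums,
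$$\Pr[\text{some sum exceeds }T_0]\le e^{2Db-T_0/2}=e^{-2b}.\tag{D.1}$$

### 2. The Family Lies in One Phase

**Lemma D.1.** *Let $\mathcal L$ be a block generator, with the on-rate replaced by any value in $[0,p_0]$. Then $\mathcal L$ has a unique steady state $\sigma$, and $\|\sigma-\Omega\|_1\le2e^{-b}$. With $\gamma=1/(4D+4)$,*
$$\|e^{t\mathcal L}(\rho)-\sigma\|_1\le6e^{-\gamma t}\qquad\text{whenever }\|\rho-\Omega\|_1\le4e^{-b}.$$
*Every state $e^{t\mathcal L}(\Omega)$, for $t\in[0,\infty]$, is within $4e^{-b}$ of $\Omega$.*

*Proof.* Consider the following event in the window $[0,T_0]$. The on-clock does not ring and, for each $j$, the off-clock and then the update clocks along the path from $o$ to $j$ ring in that order. By (D.1), this event has probability at least $1-2e^{-2b}\ge1-e^{-b}$.

On this event, each site along such a path has all its registers set to zero, and they remain zero. Every input therefore ends in $\Omega$. Thus
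$$e^{T_0\mathcal L}(\rho)=(1-e^{-b})\operatorname{tr}[\rho]\,\Omega+e^{-b}\Psi(\rho)$$
for some channel $\Psi$. This gives uniqueness, the bound on $\|\sigma-\Omega\|_1$, and
$$\|e^{t\mathcal L}(\rho)-\sigma\|_1\le e^{-b\lfloor t/T_0\rfloor}\|\rho-\sigma\|_1\le e^{b-\gamma t}\cdot6e^{-b}.$$
Finally, contractivity gives $\|e^{t\mathcal L}(\Omega)-\Omega\|_1\le2\|\sigma-\Omega\|_1$. ∎

All states of the family are products over blocks, and a region $A$ meets at most $|A|$ blocks. Starting from any such state, and under any generator covered by Lemma D.1, the marginal on $A$ is therefore within $6|A|e^{-\gamma t}$ of its limit. This has three consequences.

- Condition II.2 holds with $F=6(2k_0+1)^D$.
- Taking $A=\Lambda$ gives $\rho^*\to\rho(x,\infty)$. With on-rate zero the steady state is $\rho^*$, so also $\rho(x,\infty)\to\rho^*$.
- Patching two of these generators along a region gives another generator covered by Lemma D.1. The compatibility condition therefore holds for them.

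### 3. The Hidden Bit Matters but Is Rarely Seen

Let $\xi(x,t)$ be the probability that $s_o=1$ in the block state $e^{t\mathcal L(x)}(\Omega)$ when $\beta=1$. When $\beta=0$ this probability is zero. Lemma D.1 gives $\xi\le2e^{-b}\le1/2$.

**Lemma D.2.** *There is a constant $C_4\ge1$, depending only on $D$, such that $\xi(z,\infty)\ge e^{-C_4b}$.*

*Proof.* At $x=z$ the Hamiltonian vanishes. Start in the steady state and evolve for time $1+3T_0$. With probability at least $\frac12p_0e^{-1-3T_0}$, the on-clock rings in $[0,1]$ and the off-clock never rings. Split the remaining time into three windows of length $T_0$, and require the following of the other clocks.

1. In the first window, the updates ring in order along every path from the root. From then on, every $a_j=1$.
2. In the second window, every reload clock rings. From then on, every $c_j=1$.
3. Working from the leaves upwards, mark at each site its first update after the start of the third window and after the marked updates of all its children. The marked update of the root falls within the third window.

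Each marked update sets its flag to $1$ for the remaining time, so at the end $s_o=1$.

In the third requirement, the waiting times are independent rate-one exponentials. The root's delay is the largest of their sums along a path to a leaf. By (D.1), the three requirements therefore fail with total probability at most $2e^{-2b}+b^De^{-\eta T_0}$, which is below $1/2$ for large $b$. They are independent of the on- and off-clocks, so $\xi(z,\infty)\ge\frac14p_0e^{-1-3T_0}$. ∎

**Lemma D.3.** *For all $x$ and all $t\in[0,\infty]$,*
$$\xi(x,t)\le\prod_j\frac{\eta}{\eta+(x_j-z_j)^2/16}.$$
*Consequently, for uniformly random $z$ and large $b$, we have $\mathbb E_z\,\xi(x,t)\le\bar\xi:=b^{-b^D/8}$.*

*Proof.* It suffices to treat finite $t$ and pass to the limit. Extend the clocks to negative times, where their rings have no effect. Let $\tau_o$ be the last update at $o$ before $t$. Recursively, let $\tau_j$ be the last update at $j$ before $\tau_{\operatorname{parent}(j)}$.

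Suppose $s_o=1$ at time $t$. By induction down the tree, every $\tau_j$ is positive and the update at $\tau_j$ found $c_j=1$. Only a reload can take $c_j$ out of level $0$. So the last reload before $\tau_j$ prepared level $1$, and every later update at $j$, up to and including $\tau_j$, found level $1$.

Given the clocks, the activity bits are deterministic and the registers $c_j$ evolve independently. The event just described thus has conditional probability at most $\prod_jZ_j$, where
$$Z_j=\prod_u\cos^2(d_ju).$$
Here $u$ runs over the gaps between consecutive reload or update rings at $j$, from the last reload before $\tau_j$ up to $\tau_j$.

Reveal the clocks site by site, parents first. Read backwards from $\tau_j$, the reload and update rings at $j$ form a Poisson process of rate $1+\eta$, by the strong Markov property. Each ring is a reload with probability $\eta/(1+\eta)$. This law does not depend on the clocks already revealed, so the $Z_j$ are independent.

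Let $\chi=\mathbb E\cos^2(d_ju)$, with $u$ exponential of rate $1+\eta$. Since $\eta\le1$ and $|d_j|\le1$,
$$1-\chi=\frac{2d_j^2}{(1+\eta)^2+4d_j^2}\ge\frac{d_j^2}4 .$$
Summing over the number $k$ of updates strictly between the reload and $\tau_j$ gives
$$\mathbb EZ_j=\sum_{k\ge0}\frac{\eta\,\chi^{k+1}}{(1+\eta)^{k+1}}=\frac{\eta\chi}{\eta+1-\chi}\le\frac\eta{\eta+d_j^2/4}.$$
This proves the first claim. The average of each factor over $z_j\in[-1,1]$ is at most
$$\frac12\int_{\mathbb R}\frac{\eta\,du}{\eta+u^2/16}=2\pi b^{-1/4}\le b^{-1/8}$$
for large $b$, which proves the second. ∎

### 4. Counting Samples

*Proof of Theorem III.3.* Take $b=\lfloor C_4^{-1}\log(1/(3\epsilon))\rfloor=\Theta(\lambda)$. The lattice has side at least $b^3\ge4b^2$, so it contains $n'\ge\sqrt n$ blocks. Choose $z$ and $\beta$ uniformly and independently for each block.

By Lemma D.2, at $x=z$ and $t=\infty$ the projector onto $s_o=1$ has expectation $0$ if $\beta=0$, and at least $3\epsilon$ if $\beta=1$. Once the hidden points are revealed, a successful learner therefore identifies every hidden bit.

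Condition on the labels $(x_i,t_i)$, which are independent of the hidden data. The root flag is classical and influences no other register. The state of a block in sample $i$ thus has the form
$$(1-\xi_i)\,\rho_i'\otimes|0\rangle\langle0|+\xi_i\,\rho_i''\otimes|\beta\rangle\langle\beta|,\qquad\xi_i=\xi(x_i,t_i),$$
where $\xi_i,\rho_i',\rho_i''$ do not depend on $\beta$.

Tell the learner the hidden points and, for each block and sample, which of the two components occurred. This can only help it. Call a block *silent* if the first component occurred in all $N$ samples. Blocks are silent independently, each with probability
$$\mathbb E_z\prod_i(1-\xi_i)\ge\mathbb E_z\,e^{-2\sum_i\xi_i}\ge e^{-2N\bar\xi}.$$
Here we used $\xi_i\le1/2$, Jensen's inequality and Lemma D.3.

The bits of the silent blocks are uniform and independent of everything the learner holds. Hence
$$1-\delta\le\mathbb E\,2^{-\#\{\text{silent blocks}\}}\le\big(1-\tfrac12e^{-2N\bar\xi}\big)^{n'}.$$
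This forces $n'e^{-2N\bar\xi}\le4\delta$, and so
$$N\ge\frac{\log(n'/4\delta)}{2\bar\xi}\ge\frac18\log(n/\delta)\;b^{b^D/8}=\log(n/\delta)\,e^{\Omega(\lambda^D\log\lambda)}.$$
The argument allows $t_i=\infty$, so it also gives the lower bound in Corollary III.5(1). ∎

*Proof of the lower bound in Theorem III.4.* Take $\mathcal L(x)=0$. Let $\rho^*$ be a diagonal product state in which one qubit per site has $\langle Z\rangle=\pm2\epsilon$, with independent uniform signs, and all other qubits are zero. Every sample is a copy of $\rho^*$, so adaptivity is irrelevant and measuring in the computational basis is optimal. A successful learner identifies all $n$ signs.

At each site, the two possible laws of the $N$ outcomes have relative entropy at most $CN\epsilon^2$. By the Bretagnolle–Huber inequality, the best guess of that sign fails with probability at least $\frac14e^{-CN\epsilon^2}$. The sites are independent, so
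$$1-\delta\le\big(1-\tfrac14e^{-CN\epsilon^2}\big)^n.$$
This gives $N=\Omega(\epsilon^{-2}\log(n/\delta))$. ∎
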